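# SANOV'S THEOREM UNDER LIMITED INDEPENDENCE: EXACT ERROR EXPONENTS AND THE CRITICAL ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error guarantees for tests and audits usually rest on independence, under which relative entropy governs the large deviations of the empirical distribution. We determine what replaces relative entropy when $N$ observations are only $r$-wise independent. For any marginal law on any measurable space, and $r/N\to\tau>0$, we find the exact exponential rates of the largest and the smallest probability that such a sample can give to a set of empirical distributions. Each distribution has an explicit critical order. Above it, Sanov's theorem holds there for every $r$-wise independent law. Below it, the probability can be inflated exponentially or removed altogether. We deduce the optimal error exponent against any closed composite null on a finite alphabet. Independence of order $2\log(1/\alpha)$ always recovers the independent sample complexity as the level $\alpha$ tends to zero, and the constant 2 is sharp. Unequal marginals with the same average leave the worst case exponent unchanged. The extremal laws come from the Schwarz lemma, and the matching certificates are explicit polynomials.

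## 1 INTRODUCTION

An evaluation certifies a claim when the observed data would be very unlikely if the claim were false. For independent observations, Sanov's theorem says how unlikely. A sample from $P$ resembles $Q$ with probability about $e^{-ND(Q\|P)}$, and the Chernoff exponent and Stein's lemma follow. This calculation uses the joint law of all $N$ observations, which is often more than a sampling design can justify.

Anonymous (2027) asks how much independence a certificate needs. For binary outcomes with a common rate, that paper reduces validity under $r$-wise independence to a moment problem on the count. It computes exact sample sizes at orders two to five and proves that the requirement at fixed order $2k$ is $\Theta(\alpha^{-1/k})$, against $\Theta(\log(1/\alpha))$ under independence. It does not locate the order at which this gap closes. Its reduction also covers neither unequal marginals nor outcomes with more than two values. The latter lead to a multivariate moment problem, where classical one-dimensional theory does not apply.

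Our first main result solves the general problem on the exponential scale. We give a rate function $I_\tau$ for the largest probability over all $r$-wise independent laws and a rate function $J_\tau$ for the smallest. Both equal relative entropy exactly when $\tau$ reaches a critical order $\tau_c(Q\|P)$. For moderate likelihood ratios,

$$\tau_c(Q\|P)=2\Big\{1-\Big(\int\sqrt{dP\,dQ}\Big)^2\Big\},$$

and in general a clipped version of this formula holds.

Our second main result is the resulting theory of certification. The function $I_\tau$ replaces relative entropy in Stein's lemma. Two orders of independence per nat of evidence always suffice asymptotically, and no smaller constant does.

The contributions are as follows.

- We prove Sanov's theorem for both envelopes of the $r$-wise independent laws on an arbitrary space (Section 2).
- We construct attacks and certificates at every finite sample size and show that their exponents agree (Section 3).
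- We derive optimal testing exponents, the sharp universal order $2\log(1/\alpha)$, and a $\chi^2$ law for sublinear orders (Section 4).

## 2 LARGE DEVIATIONS UNDER BOUNDED INDEPENDENCE

### 2.1 THE TWO ENVELOPES

Let $P$ be a probability measure on a measurable space $\mathcal X$. Let $\mathcal L_r(P)$ contain the laws of $(X_1,\dots,X_N)$ under which every $r$ coordinates are independent and each has law $P$. The larger class $\mathcal L_r^{\rm av}(P)$ keeps $r$-wise independence but requires only that the $N$ marginals average to $P$. Write $\hat P$ for the empirical measure, and define

$$W_N^+(\Gamma)=\sup_{\mu\in\mathcal L_r(P)}\mu(\hat P\in\Gamma),\qquad W_N^-(\Gamma)=\inf_{\mu\in\mathcal L_r(P)}\mu(\hat P\in\Gamma).$$

We consider sets $\Gamma$ for which these events are measurable. Interiors and closures refer to the topology of setwise convergence, so on a Polish space the results imply their weak topology versions. Logarithms are natural.

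**Definition 1 (Rate function).** *A sequence $W_N$ has rate function $K$ if, for every $\Gamma$,*

$$-\inf_{\Gamma^\circ}K\le\liminf_N\tfrac1N\log W_N(\Gamma)\le\limsup_N\tfrac1N\log W_N(\Gamma)\le-\inf_{\bar\Gamma}K.$$

### 2.2 THE RATE FUNCTIONS

Call $(s,y)$ *admissible* if $0<s<1$, the function $y:\mathcal X\to[-s,1]$ is measurable, and $\mathbb E_Py=0$. For such a pair put

$$v=\frac{1+y/s}{1+sy}\in[0,1/s].$$

Define

$$\Delta_\tau(Q\|P)=\sup_{(s,y)}\{\mathbb E_Q\log v+\tau\log s\},\qquad I_\tau(Q\|P)=D(Q\|P)-\Delta_\tau(Q\|P),\tag{1}$$

with $I_\tau=\infty$ when $D=\infty$. The *critical order* is

$$\tau_c(Q\|P)=2-2\inf\{\mathbb E_Q[1/g]:\ \mathbb E_Pg=1,\ \inf g>0,\ g\le2\}.\tag{2}$$

Let $J_\tau=D$ where $\tau_c\le\tau$, and $J_\tau=\infty$ elsewhere.

**Theorem 1 (Sanov's theorem under limited independence).** *Let $r/N\to\tau\in(0,1]$.*

*(a) $W_N^+$ has rate function $I_\tau(\cdot\|P)$. The same holds if the supremum is taken over $\mathcal L_r^{\rm av}(P)$.*

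*(b) $W_N^-$ has rate function $J_\tau(\cdot\|P)$. If $\mathcal X$ is finite and $\tau_c>\tau$ throughout a closed set $\Gamma$, then $W_N^-(\Gamma)=0$ for all large $N$.*

The proof is in Appendix D. The next lemma describes the transition (Appendix A). Write $F=(\int\sqrt{dP\,dQ})^2$, and let $Q_\Pi$ be the law induced by $Q$ on a finite measurable partition $\Pi$.

**Lemma 1 (The critical order).**

*(a) $\tau D\le I_\tau\le D$. If $D<\infty$, then $\tau\mapsto I_\tau$ is nondecreasing and concave on $[0,1]$, and continuous on $(0,1]$.*

*(b) If $D<\infty$, then $I_\tau=D$ if and only if $\tau\ge\tau_c$.*

*(c) $\tau_c$ is convex and lower semicontinuous in $Q$, is at most one, and vanishes exactly at $Q=P$. Moreover $\tau_c\le2(1-F)\le2(1-e^{-D})$. The first inequality is an equality if $Q\ll P$ and $dQ/dP\le4F$.*

*(d) For $\tau>0$, each of $I_\tau$, $\tau_c$ and $J_\tau$, evaluated at $(Q_\Pi,P_\Pi)$, is nondecreasing under refinement of $\Pi$. Its supremum over $\Pi$ is its value at $(Q,P)$.*

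Thus independence of order $\tau N$ enforces the classical rate on the convex set $\{Q:\tau_c\le\tau\}$, and at no other point of finite relative entropy.

## 3 ATTACKS AND CERTIFICATES

In this section $\mathcal X$ is finite with $m$ letters. A *type* is a possible value of $\hat P$, and $\|\cdot\|$ is the Euclidean norm. A function on $\mathcal X^N$ has *degree* at most $r$ if it is a sum of functions of at most $r$ coordinates. Its mean under an $r$-wise independent law equals its mean under the product of the marginals.

**Proposition 1 (Attacks).** *Let $P$ have full support and $1\le r\le N$.*

*(a) For every admissible pair there is $\mu\in\mathcal L_r(P)$ with*

$$\mu(x_1,\dots,x_N)\ge s^r\prod_{i=1}^Nv(x_i)P(x_i)\quad\text{everywhere}.$$

*(b) If a set $B$ of types satisfies $\sum_{T\in B}e^{-N\Delta_{r/N}(T\|P)}\le1/2$, there is $\mu\in\mathcal L_r(P)$ with $\mu\le2P^N$ and $\mu(\hat P\in B)=0$.*

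Part (a) explains (1). An adversary pays $s^r$ once and then receives the tilt $v$ on every coordinate. The proof integrates a degree-$r$ function against a product of holomorphic maps of the unit disc, each of mean zero at the origin. The result has a zero of order $N-r$, and the Schwarz lemma bounds its value at $s$ (Appendix B).

For the converse, let $e_k$ be the $k$-th elementary symmetric polynomial. Given functions $y$ and $b\ge0$ on $\mathcal X$ and a set $S\subseteq\{1,\dots,N\}$, write

$$b_S=\prod_{i\in S}b(x_i),\qquad e_{k,S}=e_k\big(y(x_i):i\notin S\big).$$

**Proposition 2 (Certificates).** *The function*

$$f=\sum_{S,k:\ |S|+2k\le r}b_S\,e_{k,S}^2\tag{3}$$

*is nonnegative and has degree at most $r$. For every $P'$ and every $\mu\in\mathcal L_r^{\rm av}(P')$,*

$$\mathbb E_\mu f\le\big(1+2|\mathbb E_{P'}y|+\mathbb E_{P'}y^2+\mathbb E_{P'}b\big)^N.$$

The certificate spends one order of independence on each factor $b$, and two on each degree of $e_k$. The optimality conditions for the attack determine how to divide the budget.

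**Lemma 2 (The optimal pair).** *Let $P$ have full support and $0<\tau<\tau_c(Q\|P)$. The supremum in (1) is attained at a pair with $y\not\equiv0$. There is $b\ge0$, vanishing outside $\{y=1\}$, such that, with $Z=1+\mathbb E_Py^2+\mathbb E_Pb$,*

$$\frac QP=\frac{(1+sy)(1+y/s)+b}{Z},\qquad\tau=\frac{\mathbb E_Pb+2\mathbb E_Py^2}{Z},\tag{4}$$

$$I_\tau(Q\|P)=\tau\log\frac1s+\mathbb E_Q\log\frac{(1+sy)^2+sb}{Z}.\tag{5}$$

The multiplier of the constraint $y\le1$ in the attack thus supplies the weight $b$ in the certificate. With this choice the two exponents meet.

**Proposition 3 (Matching upper bound).** *Let $P,Q$ be any laws on $\mathcal X$, let $\tau\in(0,1]$ and let $\gamma<I_\tau(Q\|P)$. There are $\delta>0$ and $N_0$ such that*

$$\mu(\|\hat P-Q\|\le\delta)\le e^{-N\gamma}$$

*whenever $N\ge N_0$, $r\ge(\tau-\delta)N$, $\|P'-P\|\le\delta$ and $\mu\in\mathcal L_r^{\rm av}(P')$.*

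Above the critical order, a related polynomial approximates the whole likelihood ratio of $Q^N$ to $P^N$. It forces every law in $\mathcal L_r(P)$ to put mass near $Q$.

**Proposition 4 (Forced mass).** *Let $P,Q$ have full support and $r/N\to\tau>\tau_c(Q\|P)$. For every neighbourhood $O$ of $Q$, $\liminf\frac1N\log W_N^-(O)\ge-D(Q\|P)$.*

Lemma 2 and Propositions 2 to 4 are proved in Appendix C.

## 4 CONSEQUENCES FOR CERTIFICATION

Fix a finite alphabet, a nonempty closed null set $\mathcal P_0$, a nominal law $Q\notin\mathcal P_0$ and $\rho\in(0,1)$. Following Anonymous (2027), a procedure has retention $\rho$ if it certifies with probability at least $\rho$ under $Q^N$. Its level at order $r$ is the supremum of its certification probability over $\mathcal L_r(P)$ and $P\in\mathcal P_0$. Let $\alpha^\star(N,r)$ be the smallest level among all randomised procedures with retention $\rho$.

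**Theorem 2 (Stein's lemma under limited independence).** *If $r/N\to\tau\in(0,1]$, then*

$$-\tfrac1N\log\alpha^\star(N,r)\longrightarrow\inf_{P\in\mathcal P_0}I_\tau(Q\|P).$$

*Every smaller exponent is attained by a deterministic gate $\|\hat P-Q\|\le\delta$. This gate remains valid when only the average marginal lies in $\mathcal P_0$, and its retention tends to one uniformly over $\mathcal L_2(Q)$.*

Randomisation, equal marginals and full independence of the nominal law therefore give no advantage in the exponent.

Let $N_r^\star$ be the smallest $N$ with $\alpha^\star(N,r)\le\alpha$, where an order of at least $N$ means full independence. Put $D_*=\inf_{P\in\mathcal P_0}D(Q\|P)$.

**Theorem 3 (A universal order).** *Suppose $D_*<\infty$. If $r\ge2\log(1/\alpha)$, then $N_r^\star/N_\infty^\star\to1$ as $\alpha\to0$. For every $0<\lambda<2$ there is a binary problem in which $r=\lfloor\lambda\log(1/\alpha)\rfloor$ gives $\liminf N_r^\star/N_\infty^\star>1$.*

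The constant 2 is approached by the familiar audit that rules out a small failure rate after observing no failures.

**Binary outcomes.** For $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(q)$ with $q>p>0$, formula (2) gives

$$\tau_c=\begin{cases}\dfrac{q-2p}{1-2p}&\text{if }p<\frac12\text{ and }q>4p(1-p),\\[2mm]2\big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\big)^2&\text{otherwise.}\end{cases}\tag{6}$$

The primary contract of Anonymous (2027) tests a nominal rate of 0.05 against an upper limit of 0.075. After exchanging labels, this pair has $D\approx0.00506$ and $\tau_c\approx0.00538$. Its critical order is about $1.06\log(1/\alpha)$. The sufficient condition of Schmidt et al. (1995) for the full Chernoff exponent is $\tau\ge(q-p)/(1-p)$, which is $1/3$ for this pair.

**Sublinear orders.** The same attack remains optimal when $r=o(N)$, where the divergence $\chi^2(Q\|P)=\mathbb E_P(Q/P-1)^2$ takes over.

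**Proposition 5 (The $\chi^2$ law).** *Let $P$ have full support on a finite alphabet, $P\notin\bar\Gamma$, $r=2k$, $k\to\infty$ and $k=o(N)$. Then*

$$\frac1{\inf_{\Gamma^\circ}\chi^2}\le\liminf\frac{eN}{k}W_N^+(\Gamma)^{1/k}\le\limsup\frac{eN}{k}W_N^+(\Gamma)^{1/k}\le\frac1{\inf_{\bar\Gamma}\chi^2}.$$

The results of this section are proved in Appendix E.

## 5 RELATED WORK

**Large deviations and testing.** With $r=N$, Theorems 1 and 2 are the theorems of Sanov (1957) and Stein. Our use of types and finite partitions is standard (Dembo & Zeitouni, 1998). The testing formulation, and the pairing of adversarial laws with polynomial certificates, follow Anonymous (2027). Clipped likelihood ratios also arise in Huber (1965), where the marginals are perturbed and independence is kept.

**Tail bounds under limited independence.** Schmidt et al. (1995) bound tails by elementary symmetric polynomials, essentially the case $y=0$ of (3), and by central moments. Skorski (2022) gives moment bounds that are tight up to constants. Benjamini et al. (2012) and Peled et al. (2011) use the classical moment problem to study the probability that all bits equal one. Diakonikolas et al. (2010) and Gopalan et al. (2010) control halfspace probabilities up to additive errors, which are much larger than the probabilities considered here. We know of no earlier exact rate function for the empirical measure under limited independence.

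**Designs and sieves.** Squares of low degree polynomials underlie the bound of Rao (1947) and the sieve of Selberg (1991). Multiplying a square by a factor that changes sign, as we do in Proposition 4, is the device behind Selberg's lower bound sieve and the covering radius bound of Tietäväinen (1990). The constant 2 appears in Selberg's model problem, a Poisson analogue of the zero-failure audit studied by Brady (2017). The second line of (6) is the semicircle law of Jordan et al. (2025), which also comes from a squared polynomial.

For fair bits, Theorem 1(b) and (6) show that the largest fraction of ones that must occur with positive probability is asymptotically $\frac12+\frac12\sqrt{\tau(2-\tau)}$. Tietäväinen's bound is therefore asymptotically exact for $r$-wise independent distributions at every linear order. Bazzi (2017) proved tightness up to a constant factor for orders below about $N^{1/3}$. Complex analysis has been used before to study bounded polynomials with a zero of high order (Borwein et al., 1999), but we have not seen the construction in Proposition 1.

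## 6 LIMITATIONS AND CONCLUSION

Propositions 1 and 2 hold at every sample size, but their agreement is asymptotic. For a binary audit at moderate level, the exact programs of Anonymous (2027) remain the appropriate tool. The extension to unequal marginals concerns the upper envelope and its exponent. The composite testing results assume a finite alphabet. The attacks are worst case laws, and a particular hash family or sampling design may behave better.

On the exponential scale, the amount of independence that a conclusion needs is now a computable quantity. It is $\tau_cN$, and below that order the evidence that survives is exactly $NI_\tau$.

## A THE RATE FUNCTIONS

**Proof of Lemma 1.** (a) Taking $y=0$ and $s\to1$ gives $\Delta_\tau\ge0$. The function $v$ is concave in $y$ and equals one at $y=0$, so $\mathbb E_Pv\le1$. The variational inequality for relative entropy then gives $\mathbb E_Q\log v\le D$. Together with $v\le1/s$, this yields

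$$\mathbb E_Q\log v\le\min\{D,\log(1/s)\}\le(1-\tau)D+\tau\log(1/s).\tag{7}$$

Hence $I_\tau\ge\tau D$. As an infimum of nondecreasing affine functions of $\tau$, $I_\tau$ is nondecreasing and concave. Concavity gives continuity on $(0,1)$, and $\tau D\le I_\tau\le D$ gives it at one.

(b) Suppose $\tau<\tau_c$. Choose $g$ in (2) with $\mathbb E_Q(2-2/g)>\tau$, and put $y=g-1$ and $s=e^{-\varepsilon}$. For small $\varepsilon$ this pair is admissible, $\inf v>0$, and uniformly

$$\log v=\varepsilon(2-2/g)+O(\varepsilon^2).$$

Its objective in (1) is therefore positive.

Conversely, fix an admissible pair. For $s<t<1$, let $g_t$ be the harmonic mean of $1+ty$ and $1+y/t$. It is bounded away from zero, increases with $y$, and equals 2 at $y=1$. It is at most the arithmetic mean, so $\mathbb E_Pg_t\le1$. Mixing $g_t$ with the constant 2 raises its mean to one without decreasing it anywhere. Hence $\mathbb E_Q(2-2/g_t)\le\tau_c$. Differentiating $\log\{(1+y/t)/(1+ty)\}$ in $t$ shows that

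$$\log v=\int_s^1\Big(2-\frac2{g_t}\Big)\frac{dt}t.$$

The integrand is bounded above, so we may integrate against $Q$ first. This gives $\mathbb E_Q\log v\le\tau_c\log(1/s)$, and thus $\Delta_\tau=0$ for $\tau\ge\tau_c$.

(c) The critical order is a supremum of continuous affine functions of $Q$, and $g\le2$ gives $\tau_c\le1$. Jensen's inequality gives $\tau_c(P\|P)=0$. If $Q(A)>P(A)$, the choice $g=1+\varepsilon(\mathbf 1_A-P(A))$ with small $\varepsilon$ shows that $\tau_c>0$.

By Cauchy–Schwarz, $F\le\mathbb E_Q[1/g]\,\mathbb E_Pg$, so $\tau_c\le2(1-F)$. Jensen's inequality gives $F\ge e^{-D}$. If $dQ/dP\le4F$, then $g=\{(dQ/dP)/F\}^{1/2}$ satisfies $g\le2$, $\mathbb E_Pg=1$ and $\mathbb E_Q[1/g]=F$. The functions $(1-\varepsilon)g+\varepsilon$ are feasible in (2) and approach this value.

(d) We use the standard fact that $D$ has the stated property. Suppose $D<\infty$. If $(s,y)$ is admissible, so is $(s,\bar y)$ with $\bar y=\mathbb E_P[y\mid\Pi]$. By concavity its tilt satisfies $\bar v\ge\mathbb E_P[v\mid\Pi]$. The log-sum inequality, applied to $Q$ and the measure $vP$, gives

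$$D(Q\|P)-\mathbb E_Q\log v\ge D(Q_\Pi\|P_\Pi)-\mathbb E_Q\log\bar v.$$

Thus coarsening cannot increase $I_\tau$. Every admissible pair on $\Pi$ is also admissible on $\mathcal X$, so

$$I_\tau(Q_\Pi\|P_\Pi)\ge D(Q_\Pi\|P_\Pi)-\Delta_\tau(Q\|P).$$

The supremum of the right side is $I_\tau(Q\|P)$. If $D=\infty$, use $I_\tau\ge\tau D$ on each partition.

For $\tau_c$, refinement enlarges the feasible set in (2). Every feasible $g$ is a uniform limit of feasible simple functions, obtained by averaging over narrow level sets. The claim for $J_\tau$ follows from those for $D$ and $\tau_c$. □

## B ATTACKS

In this appendix $\mathbb E$ denotes expectation under $P^N$.

**Lemma 3 (A Schwarz inequality).** *Let $(s,y)$ be admissible and let $u:\mathcal X\to\mathbb C$ satisfy $|u|=v$. For every $f$ of degree at most $r$,*

$$s^r\,\Big|\mathbb E\Big[f\prod_iu(X_i)\Big]\Big|\le\mathbb E|f|.$$

**Proof.** Put $U=su$ and $V=|U|=(s+y)/(1+sy)\le1$. We first construct, for each letter $x$, a holomorphic function $\Phi_x$ on the unit disc such that

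$$|\Phi_x|\le1,\qquad\Phi_x(s)=U(x),\qquad\sum_xP(x)\Phi_x(0)=0.$$

Suppress $x$ from the notation. If $V<1$, consider

$$\Phi(\zeta)=\frac{U+\eta\,h(\zeta)}{1+\bar U\eta\,h(\zeta)},\qquad h(\zeta)=\frac{s-\zeta}{1-s\zeta},\qquad|\eta|\le1.$$

These functions meet the first two requirements. As $\eta$ varies, $\Phi(0)$ fills the Möbius image of the closed disc of radius $s$. That image is the closed disc with centre and radius

$$z=\frac{(1-s^2)U}{1-s^2V^2},\qquad R=\frac{s(1-V^2)}{1-s^2V^2}.$$

If $V=1$, take $\Phi\equiv U$, for which the same formulas hold with $R=0$. In both cases

$$|z|-R=\frac{V-s}{1-sV}=y.$$

Therefore $|\mathbb E_Pz|\le\mathbb E_P|z|=\mathbb E_PR$. The last quantity is positive because $y\not\equiv1$. With $\omega=\mathbb E_Pz/\mathbb E_PR$ we have $|\omega|\le1$, so we may choose $\Phi_x(0)=z(x)-\omega R(x)$. This meets the third requirement.

Now let $G(\zeta)=\mathbb E[f\prod_i\Phi_{X_i}(\zeta)]$. It is holomorphic and bounded by $\mathbb E|f|$. Each term of $f$ ignores at least $N-r$ coordinates, and each such coordinate contributes the factor $\sum_xP(x)\Phi_x(\zeta)$. Hence $G$ vanishes to order at least $N-r$ at zero. The Schwarz lemma gives $|G(s)|\le s^{N-r}\mathbb E|f|$. Since $G(s)=s^N\mathbb E[f\prod_iu(X_i)]$, the claim follows. □

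**Proof of Proposition 1.** We use the following consequence of the Hahn–Banach theorem. Suppose a real function $A$ satisfies $|\mathbb E[fA]|\le c\,\mathbb E|f|$ for all $f$ of degree at most $r$. Then there is a real $H$ with $|H|\le c$ such that $A-H$ is orthogonal to all those $f$. Also, a nonnegative function whose difference from 1 is orthogonal to all such $f$ is the density of a law in $\mathcal L_r(P)$.

(a) By Lemma 3 with $u=v$, we may take $A=s^r\prod_iv(x_i)$ and $c=1$. The density $1+A-H$ is at least $A\ge0$.

(b) Fix a type $T$ with counts $n_x$. Apply Lemma 3 to $u(x)=v(x)e^{i\theta_x}$. Multiply the expectation by $e^{-i\sum_xn_x\theta_x}$ and average over independent uniform phases. This gives

$$s^r\prod_xv(x)^{n_x}\,\big|\mathbb E[f\mathbf 1_T]\big|\le\mathbb E|f|,$$

where $\mathbf 1_T$ indicates $\hat P=T$. Optimising over admissible pairs, we obtain $H_T$ with $|H_T|\le e^{-N\Delta_{r/N}(T\|P)}$ such that $\mathbf 1_T-H_T$ is orthogonal to every function of degree at most $r$. After averaging over coordinate permutations, $H_T$ depends only on the type.

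Consider the equations

$$c_T=1+\sum_{T'\in B}c_{T'}H_{T'}(T),\qquad T\in B.$$

Their linear part has norm at most $1/2$ on $\ell^\infty(B)$, so there is a solution with $|c_T|\le2$. The function $1-\sum_{T\in B}c_T(\mathbf 1_T-H_T)$ vanishes on $B$. Elsewhere it equals $1+\sum_Tc_TH_T\in[0,2]$. It is the required density. □

## C CERTIFICATES

**Proof of Proposition 2.** Nonnegativity and the degree bound are immediate. We may therefore compute the mean under the product of the marginals $P_i$, and then drop the restriction on $|S|+2k$. By Parseval's identity,

$$\sum_{S,k}b_Se_{k,S}^2=\int_{-\pi}^{\pi}\prod_j\big\{|1+e^{i\theta}y(x_j)|^2+b(x_j)\big\}\frac{d\theta}{2\pi}.$$

Each factor is nonnegative. By the inequality of arithmetic and geometric means, the product of their expectations is at most

$$\big(1+2\cos\theta\,\mathbb E_{P'}y+\mathbb E_{P'}y^2+\mathbb E_{P'}b\big)^N.\qquad\square$$

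**Proof of Lemma 2.** By Lemma 1, $\Delta_\tau>0$ and $\tau<1$. The first inequality in (7) shows that a maximising sequence keeps $s$ away from zero and one. The objective is continuous with values in $[-\infty,\infty)$, so a maximiser exists. It has $y\not\equiv0$, and $y>-s$ on the support of $Q$.

The constraints are linear in $(s,y)$, so the Karush–Kuhn–Tucker conditions hold. Write $\ell=Q/P$. There are $\lambda\in\mathbb R$, a function $\beta\ge0$ supported on $\{y=1\}$, and a function $\kappa\ge0$ supported on $\{y=-s\}$, such that

$$\frac{\ell\,(1/s-s)}{(1+sy)(1+y/s)}=\lambda+\beta-\kappa,\tag{8}$$

$$\tau=\mathbb E_Q\Big[\frac{y/s}{1+y/s}+\frac{sy}{1+sy}\Big]-s\,\mathbb E_P\kappa.\tag{9}$$

The left side of (8) is read as zero where $\ell=0$. The bracket in (9) equals one at $y=1$.

Where $\kappa>0$ we have $\ell=\beta=0$, so $\kappa=\lambda$. If $\lambda\le0$, then $\kappa\equiv0$ and (8) forces $y=1$ on the support of $Q$. Equation (9) would then give $\tau=1$. Hence $\lambda>0$, and wherever $\ell=0$ we have $y=-s$ and $\kappa=\lambda$.

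Set $Z=(1/s-s)/\lambda$ and $b=(1+sy)(1+y/s)\beta/\lambda$. Then (8) gives the first identity in (4) at every letter. Integrating it against $P$ gives the stated value of $Z$.

In (9), a letter in the support of $Q$ contributes

$$P(x)\,\{(s+1/s)y+2y^2+b\}/Z.$$

Any other letter contributes $-s\lambda P(x)=P(x)(s^2-1)/Z$, which is the same expression at $y=-s$. Summing gives the second identity in (4). Finally, $v=1/s$ wherever $b>0$. Thus $\ell/v=\{(1+sy)^2+sb\}/Z$ on the support of $Q$, which proves (5). □

**Proof of Proposition 3.** *Degenerate cases.* If $Q=P$, then $\gamma<0$ and there is nothing to prove. Suppose $P(x)=0<Q(x)$ for some letter, and let $j=\lfloor N\min\{\tau,Q(x)\}/2\rfloor$. For small $\delta$, the event requires $j\le r$ coordinates equal to $x$. A union bound gives probability at most $(N\delta)^j/j!\le(eN\delta/j)^j$. This is at most $e^{-N\gamma}$ for small $\delta$ and large $N$.

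*Choice of certificate.* Now assume $Q\ll P$ and $Q\ne P$. By Lemma 1 we can choose $0<\tau'<\min\{\tau,\tau_c\}$ with $I_{\tau'}>\gamma$. Take $s,y,b,Z$ from Lemma 2 at $\tau'$ on the support of $P$, and set $y=b=0$ elsewhere. Let $f$ be (3) and put $w=(1+sy)^2+sb>0$. Implied constants below depend only on these fixed choices, and $N$ is large in terms of $\delta$.

Fix a sample with counts $n_x$ and $\|\hat P-Q\|\le\delta$. We bound $f$ from below at this sample.

*Choice of $S$.* Expand

$$\prod_xw(x)^{n_x}=\sum_Ss^{|S|}b_S\prod_{i\notin S}(1+sy(x_i))^2.\tag{10}$$

Group the sets $S$ by their letter counts $(j_x)$. The relative weights of the groups form a product of the laws $\mathrm{Bin}(n_x,sb(x)/w(x))$. Choose each $j_x$ to be a mode, which lies within one of the mean. The resulting group $\mathcal S$ carries at least a fraction $(N+1)^{-m}$ of (10).

Where $b>0$, (4) reads $Q/P=w/(sZ)$. Consequently, for every letter,

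$$\frac{j_x}N=\frac{Pb}{Z}(x)+O(\delta),\qquad\frac{n_x-j_x}N=\frac{P\,(1+sy)(1+y/s)}{Z}(x)+O(\delta).\tag{11}$$

*Choice of $k$.* For $S\in\mathcal S$ and $i\notin S$, let $p_i=sy(x_i)/(1+sy(x_i))$. These numbers are bounded but may be negative. Define

$$\varphi(\theta)=\prod_{j\notin S}(1-p_j+p_je^{i\theta})=\sum_kc_ke^{ik\theta},\qquad c_k=\frac{s^ke_{k,S}}{\prod_{j\notin S}(1+sy(x_j))}.$$

The coefficients are the same for all $S\in\mathcal S$. By (11) and $\mathbb E_Py=0$,

$$\bar k:=\sum_{i\notin S}p_i=N\Big\{\frac{\mathbb E_Py^2}{Z}+O(\delta)\Big\},$$

$$\sigma^2:=\sum_{i\notin S}p_i(1-p_i)=N\Big\{\frac{1-s^2}{Z}\,\mathbb E_P\frac{y^2}{1+sy}+O(\delta)\Big\}.$$

The second line uses $\mathbb E_P[syv]=\mathbb E_P[sy(v-1)]$. Since $y\not\equiv0$, both $\bar k$ and $\sigma^2$ are positive and of order $N$ for small $\delta$.

For every real $p$ we have $|1-p+pe^{i\theta}|^2=1-2p(1-p)(1-\cos\theta)$. The inequality $1-t\le e^{-t}$ therefore gives

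$$|\varphi(\theta)|\le e^{-\sigma^2(1-\cos\theta)},$$

whatever the signs of the $p_i$. Let $k$ be an integer nearest to $\bar k$. For $|\theta|\le N^{-2/5}$, Taylor expansion of the logarithm gives

$$\varphi(\theta)e^{-ik\theta}=e^{-\sigma^2\theta^2/2}\{1+O(N^{-1/5})\}.$$

On the rest of $[-\pi,\pi]$ we have $|\varphi|\le\exp\{-\Omega(N^{1/5})\}$. Fourier inversion yields $c_k=(1+o(1))(2\pi\sigma^2)^{-1/2}\ge1/N$, uniformly over the samples considered.

*Conclusion.* By (4) and (11), $|S|+2k=N(\tau'+O(\delta))$, which is at most $r$ for small $\delta$. These terms therefore occur in $f$, and

$$f\ge\sum_{S\in\mathcal S}b_Se_{k,S}^2\ge s^{-|S|-2k}\,N^{-2}(N+1)^{-m}\prod_xw(x)^{n_x}.$$

By (5), $\frac1N\log f\ge I_{\tau'}+\log Z-O(\delta)$. Proposition 2 gives $\mathbb E_\mu f\le(Z+O(\delta))^N$. Markov's inequality completes the proof for small $\delta$. □

**Proof of Proposition 4.** Since $Q$ has full support, the infimum in (2) is attained at a positive $g$. The optimality conditions give $Q/(Pg^2)=\lambda+\beta$, with $\beta\ge0$ supported on $\{g=2\}$. Some letter has $g<2$, so $\lambda>0$. Put $y=g-1$, $Z=1/\lambda$ and $b=Z\beta g^2$. Then $\mathbb E_Py=0$ and

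$$\frac QP=\frac{(1+y)^2+b}{Z},\qquad Z=1+\mathbb E_Py^2+\mathbb E_Pb,\qquad\tau_c=\mathbb E_Q\frac{2y}{1+y}=\frac{\mathbb E_Pb+2\mathbb E_Py^2}{Z}.$$

Let $A_S=\sum_ke_{k,S}=\prod_{i\notin S}(1+y(x_i))$, and let $A_S'$ keep only the terms with $|S|+2k\le r-2$. Define

$$L=\frac{dQ^N}{dP^N}=Z^{-N}\sum_Sb_SA_S^2,\qquad L'=Z^{-N}\sum_Sb_S(A_S')^2.$$

Then $L'$ is symmetric, nonnegative and of degree at most $r-2$.

Give the pair $(S,\mathbf x)$ mass $Z^{-N}b_SP^N(\mathbf x)$. In the resulting $L^2$ space, $A$ has norm one and the terms with different $k$ are orthogonal. Hence $\mathbb E_{P^N}L'\le1$, and

$$\|A-A'\|_2^2=Z^{-N}\sum_{|S|+2k>r-2}(\mathbb E_Pb)^{|S|}\binom{N-|S|}{k}(\mathbb E_Py^2)^k=\mathbb P\Big(\sum_{i=1}^N\xi_i>r-2\Big).$$

Here the $\xi_i$ are independent and take the values $0,1,2$ with probabilities $1/Z$, $\mathbb E_Pb/Z$ and $\mathbb E_Py^2/Z$. Their mean is $\tau_c<\tau$, so this probability tends to zero. By Cauchy–Schwarz, $\mathbb E_{P^N}|L-L'|\le2\|A-A'\|_2\to0$.

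Fix $\delta$ such that the closed ball $B_\delta$ about $Q$ lies in $O$, and set

$$f=L'\,\big(1-\|\hat P-Q\|^2/\delta^2\big).$$

This function has degree at most $r$ and is nonpositive outside $B_\delta$. The law of large numbers under $Q^N$ gives $\mathbb E_{P^N}f\to1$. On a type $T\in B_\delta$, symmetry and the standard bound on type probabilities give

$$f\le L'\le1/P^N(\hat P=T)\le(N+1)^me^{ND(T\|P)}.$$

Thus, for large $N$ and every $\mu\in\mathcal L_r(P)$,

$$\tfrac12\le\mathbb E_\mu f\le\mu(\hat P\in O)\,(N+1)^m\exp\Big\{N\max_{T\in B_\delta}D(T\|P)\Big\}.$$

Let $N\to\infty$ and then $\delta\to0$. □

## D PROOF OF THEOREM 1

### D.1 FINITE ALPHABETS

Letters of $P$-probability zero never occur, and we delete them when applying Propositions 1 and 4.

*Lower bound for $W^+$.* Let $Q\ll P$, fix an admissible pair with finite objective, and take $\mu$ from Proposition 1(a). Under $Q^N$,

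$$\frac1N\log\frac{\mu(X)}{Q^N(X)}\ge\frac rN\log s+\frac1N\sum_i\log\frac{vP}{Q}(X_i).$$

The right side converges in probability to $\tau\log s+\mathbb E_Q\log v-D(Q\|P)$. Optimising the pair shows that, for any functions $0\le\psi_N\le1$ with $\liminf\mathbb E_{Q^N}\psi_N>0$,

$$\liminf\frac1N\log\sup_{\mu\in\mathcal L_r(P)}\mathbb E_\mu\psi_N\ge-I_\tau(Q\|P).\tag{12}$$

Apply this to the indicator that $\hat P$ lies in a neighbourhood of $Q$.

*Upper bound for $W^+$.* If $I_\tau>\gamma$ on a closed set, cover that set by finitely many balls from Proposition 3. This proves the upper bound, also over $\mathcal L_r^{\rm av}(P)$. Comparing Proposition 3 with (12) shows that $I_\tau\ge\gamma$ near any point where $I_\tau>\gamma$. Hence $I_\tau(\cdot\|P)$ is lower semicontinuous.

*Lower bound for $W^-$.* Suppose $J_\tau(Q\|P)<\infty$ and $Q$ lies in an open set. For small $\varepsilon$, so does $Q'=(1-\varepsilon)Q+\varepsilon P$. This law has full support. By convexity, $\tau_c(Q'\|P)<\tau$ and $D(Q'\|P)\le D(Q\|P)$. Apply Proposition 4.

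*Upper bound for $W^-$.* Suppose $J_\tau>\gamma$ on a closed set $C$. The compact set $C'=C\cap\{D\le\gamma\}$ lies in $\{\tau_c>\tau\}$. At each of its points, the proof of Lemma 1(b) supplies a pair with $\inf v>0$ and positive objective. That objective is continuous in $(Q,\tau)$. By compactness, $\Delta_{r/N}$ is bounded below by a positive constant on $C'$ for large $N$.

There are at most $(N+1)^m$ types, so Proposition 1(b) applies to the types in $C'$. The resulting law satisfies

$$\mu(\hat P\in C)\le2P^N\{D(\hat P\|P)>\gamma\}\le2(N+1)^me^{-N\gamma}.$$

If $\tau_c>\tau$ throughout $C$, take $\gamma$ above the largest finite value of $D(\cdot\|P)$. The middle probability is then zero.

### D.2 GENERAL SPACES

For a finite partition $\Pi$, the cell labels of a law in $\mathcal L_r(P)$ have a law in $\mathcal L_r(P_\Pi)$, and likewise for $\mathcal L_r^{\rm av}$. Conversely, a law on labels lifts to $\mathcal X^N$ by drawing each coordinate independently from $P$ conditioned on its cell. For events determined by $\hat P_\Pi$, both envelopes therefore equal their finite alphabet versions.

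Let $K$ be $I_\tau$ or $J_\tau$. Every neighbourhood of $Q$ contains a set $\{Q':\|Q'_\Pi-Q_\Pi\|<\delta\}$. The lower bounds follow from Section D.1 and $K(Q_\Pi\|P_\Pi)\le K(Q\|P)$.

For the upper bounds, fix $\gamma<\inf_{\bar\Gamma}K$, and let $C_\Pi$ be the closure of $\{Q_\Pi:Q\in\Gamma\}$. By Section D.1, it suffices to find $\Pi$ with $K(\cdot\|P_\Pi)>\gamma$ throughout $C_\Pi$.

Suppose there is none. For each $\Pi$, choose a point of $C_\Pi$ with $K\le\gamma$, and extend it to a measure $R^\Pi$ whose $P$-density is constant on cells. Then $D(R^\Pi\|P)\le\gamma/\tau$. Sublevel sets of $D(\cdot\|P)$ are compact for setwise convergence, because their densities form a closed, convex and uniformly integrable subset of $L^1(P)$. The net $(R^\Pi)$, directed by refinement, thus has a cluster point $R$.

Fix $\Pi_0$. For every finer $\Pi$, the restriction of $R^\Pi$ to $\Pi_0$ lies in $C_{\Pi_0}$ and has $K\le\gamma$, by Lemma 1(d). Both conditions are closed, by Section D.1 for $I_\tau$ and Lemma 1(c) for $J_\tau$. They therefore hold for $R_{\Pi_0}$. As $\Pi_0$ is arbitrary, $R\in\bar\Gamma$ and $K(R\|P)\le\gamma$, a contradiction. □

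## E PROOFS FOR SECTION 4

**Proof of Theorem 2.** Applying (12) to the certification probability, for each $P\in\mathcal P_0$ with $Q\ll P$, shows that no procedure has a larger exponent.

For achievability, fix $\gamma<\inf_{\mathcal P_0}I_\tau(Q\|P)$. Proposition 3 supplies a radius $\delta_P$ for each $P\in\mathcal P_0$. Finitely many of the corresponding open balls cover $\mathcal P_0$. Let $\delta$ be their smallest radius. For large $N$, the gate $\|\hat P-Q\|\le\delta$ has level at most $e^{-N\gamma}$, including over unequal marginals. Under $\mathcal L_2(Q)$, Chebyshev's inequality gives retention at least $1-1/(N\delta^2)$. □

**Proof of Theorem 3.** Write $\Lambda=\log(1/\alpha)$. Closedness of the null gives $D_*>0$, and Theorem 2 at $\tau=1$ gives $N_\infty^\star\sim\Lambda/D_*$.

Let $\tau=\min\{1,2(1-e^{-D_*})\}$. We claim that $I_\tau(Q\|P)\ge D_*$ throughout the null. This is immediate if $\tau=1$ or $D=D(Q\|P)$ is infinite. Otherwise, concavity in $\tau$ and Lemma 1 give

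$$I_\tau\ge D\min\{1,\tau/\tau_c\}\ge\min\Big\{D,\ \frac{D\,(1-e^{-D_*})}{1-e^{-D}}\Big\}\ge D_*,$$

since $t/(1-e^{-t})$ is increasing. Take $N=\lceil(1+\varepsilon)\Lambda/D_*\rceil$. Because $\tau<2D_*$, we have $\lceil\tau N\rceil\le2\Lambda$ for small $\varepsilon$ and large $\Lambda$. Theorem 2 gives $N_r^\star\le N$ eventually, while $N_r^\star\ge N_\infty^\star$ always holds.

For sharpness, take $Q=\mathrm{Bern}(0)$ and $\mathcal P_0=\{\mathrm{Bern}(p)\}$ with $0<p\le1/2$. Then $D=-\log(1-p)$, and Lemma 1(c) gives $\tau_c=2p$. Choose $p$ so small that $\lambda D<\tau_c$, and then $\varepsilon$ with $(1+\varepsilon)I_{\lambda D}<D$. At $N=\lfloor(1+\varepsilon)\Lambda/D\rfloor$, the limit of $r/N$ is below $\lambda D$. Theorem 2 gives $\alpha^\star(N,r)>\alpha$ eventually. Smaller samples cannot do better, since a procedure may ignore observations. □

**Proof of (6).** Without the cap, the minimiser in (2) is $g=\{Q/(PF)\}^{1/2}$, and $1-F=(\sqrt{q(1-p)}-\sqrt{p(1-q)})^2$. It violates $g(1)\le2$ exactly when $p<1/2$ and $q>4p(1-p)$. In that case convexity places the constrained minimum at $g(1)=2$ and $g(0)=(1-2p)/(1-p)$. Substitution gives the first line. □

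**Proof of Proposition 5.** Fix $Q\ne P$ and $0<\varepsilon<1$. Put $g=Q/P-1$, so that $\chi^2=\mathbb E_Pg^2=\mathbb E_Qg$.

*Lower bound.* Take $s^2=k/(N\chi^2)$ and $y=sg$, which is admissible for large $N$. Proposition 1(a) gives

$$\mu\ge s^{2k}\exp\Big\{-s^2\sum_ig(x_i)\Big\}\,Q^N.$$

With $Q^N$-probability tending to one, $\hat P$ lies in a given neighbourhood of $Q$ and $s^2\sum_ig(x_i)\le(1+\varepsilon)k$. That neighbourhood therefore has $\mu$-probability at least $\frac12\{k/(e^{1+\varepsilon}N\chi^2)\}^k$ for large $N$.

*Upper bound.* Let $t_l=\sum_ig(x_i)^l$, $M=\max|g|$ and $e_j=e_j(g(x_1),\dots,g(x_N))$. When $\hat P$ is near $Q$, we have $t_1\ge(1-\varepsilon)N\chi^2$. We claim that, for large $N$,

$$je_j\ge(1-\varepsilon)t_1e_{j-1}>0\qquad(1\le j\le k).$$

If this holds below $j$, then $0<e_{j-l}\le A^{1-l}e_{j-1}$ for $1\le l\le j$, where $A=(1-\varepsilon)t_1/k\to\infty$. Newton's identity gives

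$$je_j=\sum_{l=1}^j(-1)^{l-1}t_le_{j-l}\ge e_{j-1}\Big\{t_1-NM\sum_{l\ge1}(M/A)^l\Big\},$$

which closes the induction. Hence $e_k\ge\{(1-\varepsilon)^2N\chi^2\}^k/k!$.

Under $\mathcal L_{2k}(P)$ we have $\mathbb Ee_k^2=\binom Nk(\chi^2)^k$. By Markov's inequality, the neighbourhood has probability at most $k!/\{(1-\varepsilon)^4N\chi^2\}^k$. Cover $\bar\Gamma$ by finitely many such neighbourhoods, use $(k!)^{1/k}\sim k/e$, and let $\varepsilon\to0$. □

## F CLAIM-STATUS LEDGER

- Theorem 1 and Lemma 1 are proved on arbitrary measurable spaces. The other results are stated for finite alphabets.
- Propositions 1 and 2 and Lemma 3 hold at every sample size. The large deviation and testing results are asymptotic.
- The decimal values in Section 4 evaluate closed formulas. No proof depends on numerical computation.
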